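# Structural Controllability of the Configuration Model Is Determined by a Competition between Low-Degree Nodes and Hubs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of driver nodes of a network is given by its maximum matching, and it has been proposed that in random networks it is fixed by the nodes of degree at most 2. Here we determine it in the directed configuration model for every degree sequence, with no assumption on moments, density or convergence. It is the largest difference between two explicit functions, one counting trapped nodes and the other the hubs that trap them, up to a factor $1+o(1)$ in the first function and an additive error polylogarithmic in the numbers of nodes and links. For minimum degree at least 2 and polynomially many links, we obtain a criterion for a perfect matching that is sharp apart from a critical window and obstructions of polylogarithmic size. Scale-free networks with exponent $\gamma>2$ and minimum degree $k\ge3$ need a positive fraction of driver nodes if $k<(\gamma-1)/(\gamma-2)$, so no fixed minimum degree guarantees full controllability. If the reverse inequality holds and $k$ exceeds an absolute constant, one input suffices with high probability.

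---

Which features of a network decide how many inputs are needed to steer it? Within Lin's theory of structural controllability [1], Liu, Slotine and Barabási [2] reduced this question to maximum matching and found that degree heterogeneity makes control harder. Menichetti, Dall'Asta and Bianconi [3] then showed how strongly the answer depends on the nodes of low degree. From a stability analysis of the cavity equations they concluded that minimum in-degree and out-degree 3 force a vanishing fraction of driver nodes, whatever the tail of the degree distribution. They also observed numerically that, well inside their stability region, no node at all is unmatched.

Rigorous results cover only part of this picture. Bordenave, Lelarge and Salez [4] computed the matching number up to $o(N)$ when the degree distributions converge together with their finite means; see also [5,6]. This does not distinguish one input from $N^{0.99}$ inputs. Exact results include the perfect matchings of random bipartite graphs conditioned on minimum degree 2 [7] and the full rank criterion of Coja-Oghlan et al. [8]. The latter needs fixed distributions with finite second moments and excludes the square case relevant to control. For general irregular sequences, De Silva and Gao [9] give a sufficient condition in undirected graphs with minimum degree much larger than $\log N$ and restricted maximum degree.

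In this Letter we estimate the number of driver nodes for arbitrary degree sequences, down to the polylogarithmic scale, and derive a criterion for it to vanish. The stability condition of Ref. [3] turns out to be one endpoint of this criterion. The degree below which a node counts as "low" depends on the hubs, and it can be arbitrarily large.

*Driver nodes and matchings.* Consider the dynamics $\dot{\bf x}=A{\bf x}+B{\bf u}$ on a directed network with $N$ nodes and $L\geq1$ links. Represent each node by a *receiver* $u$, carrying its $d_u$ incoming stubs, and a *sender* $v$, carrying its $d_v$ outgoing stubs. In the configuration model the two sets of stubs are paired uniformly at random, and loops and multiple links are kept. Let $N_D$ be the number of receivers missed by a maximum matching of the resulting bipartite multigraph $G$, and let $n_D=N_D/N$. The minimum number of inputs for structural controllability is $\max(N_D,1)$ [2]. By the König–Ore formula,
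$$N_D=\max_S\big(|S|-|\partial S|\big),$$
where $S$ ranges over sets of receivers and $\partial S$ is the set of their neighbors.

*Number of driver nodes for an arbitrary degree sequence.* For $x,y\in[0,1]$ define
$$T(x)=\sum_u x^{d_u},\qquad R(y)=\sum_v\big[1-(1-y)^{d_v}\big],\qquad H(x)=\max_{y}\big[R(y)-Ly(1-x)\big].\tag{1}$$
If a fixed set of senders owns a fraction $x$ of the links, about $T(x)$ receivers are trapped, meaning that they have no neighbor outside it. Such a set has at least $H(x)$ members. Hats denote the same quantities with senders and receivers exchanged.

**Theorem 1.** *There is an absolute constant $C$ such that, for all degree sequences and every integer $\lambda\ge C\log(N+L)$, with probability at least $1-e^{-\lambda}$,*
$$\max_{x}\Big[\big(1-\tfrac3\lambda\big)T(x)-H(x)\Big]-\lambda^{15}\ \le\ N_D\ \le\ \max(M,\hat M)+\lambda^{15},\tag{2}$$
*where $M=\max\{(1+14/\lambda)T(x)-H(x):\ H(x)\le 3N/5\}$.*

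The multiplicative error in Eq. (2) is relative to the size of the trapped set, which can be far smaller than $N$. The theorem therefore detects effects that no local limit can see.

*Conditions for full controllability.* We write w.h.p. for "with probability tending to 1 as $N\to\infty$". Define $x_1$ by $H(x_1)=(\log N)^{40}$.

**Theorem 2.** *Fix $\alpha\in(0,1)$. Let all degrees be at least 2, and let $L\le N^{O(1)}$.*

*(a) Suppose that*
$$T(x)\le(1-\alpha)H(x)+1\qquad\text{whenever } H(x)\le 2N/3,\tag{3}$$
*and that the same holds with hats. Then w.h.p. either $N_D=0$, or some set of at most $(\log N)^{41}$ receivers or senders violates Hall's condition. If moreover $T(x_1)\to0$ and $\hat T(\hat x_1)\to0$, then $N_D=0$ w.h.p.*

*(b) If for each $N$ some $x\ge x_1$ has $T(x)\ge(1+\alpha)H(x)$, then $N_D\to\infty$ in probability.*

As an example, give $\lfloor N^a\rfloor$ nodes in-degree and out-degree $\lfloor N^b\rfloor$, where $a,b>0$ and $a+b<1$. Give all other nodes a fixed in-degree and out-degree $k\ge3$. The local limit is always the $k$-regular one. Nevertheless, with $\zeta=1-k(1-a-b)$, w.h.p.
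$$N_D=(1+o(1))\,k^{-k}N^{\zeta}\ \text{ if }\zeta>a,\qquad N_D=0\ \text{ if }\zeta<a.\tag{4}$$

When the degree distributions converge together with their finite means, $T/N$ and $H/N$ converge uniformly to functions $t$ and $h$. The next result gives conditions under which the numerical observation of Ref. [3] is a theorem.

**Corollary.** *Let all degrees be at least 2, and let the degree distributions converge together with their finite second moments. Suppose that*
$$P^{in}(2)<\frac{\langle d\rangle^2}{2\langle d(d-1)\rangle_{out}},\qquad P^{out}(2)<\frac{\langle d\rangle^2}{2\langle d(d-1)\rangle_{in}},\tag{5}$$
*and that $t<h$ and $\hat t<\hat h$ on $(0,1)$. Then $N_D=0$ w.h.p.*

The inequalities (5) are the stability conditions of Ref. [3]. They compare $t$ with $h$ only as $x\to0$.

*Scale-free networks.* Let all degrees be at least $k\ge3$. Let both degree distributions converge to $P(d)\propto d^{-\gamma}$, $d\ge k$, where $\gamma>2$, with bounded moments of each order below $\gamma-1$. The structural cutoff used in Ref. [3] is allowed. Put $\beta=(\gamma-1)/(\gamma-2)$.

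**Theorem 3.** *(a) If $k<\beta$, then $n_D$ converges in probability to a positive constant.*

*(b) If $k>\beta$ and $t<h$ on $(0,1)$, then $N_D=0$ w.h.p.*

*(c) There is an absolute constant $k_0$ such that $t<h$ on $(0,1)$ whenever $k>\beta$ and $k\ge k_0$.*

The reason for the threshold is that about $Nx^\beta$ hubs own a fraction $x$ of the links, and they trap about $Nx^k$ receivers. Part (a) can also be extracted from the formula of Ref. [4]. Part (b) rests on Theorem 2.

*Improving controllability.* Theorem 3 limits the strategy of raising all degrees to 3. That target is too low for every $\gamma\in(2,5/2)$. At $\gamma=2.3$ the minimum degree must be at least 5, and at $\gamma=2.1$ at least 11. These lower bounds persist if loops and repeated links are erased, since erasing cannot enlarge a matching. They are asymptotic, so they do not conflict with the finite-size simulations of Ref. [3]. The test (5) misses the effect because it weighs a vanishing $P(2)$ against a diverging second moment.

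*Conclusions.* In the configuration model, the number of driver nodes is governed by the comparison of $T$ with $H$ at every scale above the polylogarithmic one. For scale-free networks with $k\ge k_0$, this places the transition to single-input control at $\gamma=2+1/(k-1)$. We have not computed $k_0$, optimized the logarithmic exponents, or treated the critical window. Uniformly random simple digraphs with heavy-tailed degrees remain open.

## Appendix A: Preliminaries

Throughout, $\varepsilon=1/\lambda$, and $C$ is large enough to absorb numerical constants.

For a set $U$ of *active* receivers, let ${\rm def}(U)=\max_{S\subseteq U}(|S|-|\partial S|)$. This is the nullity function of the transversal matroid. Its circuits are the minimal sets violating Hall's condition, and they satisfy $|\partial S|=|S|-1$. Let $D(U)$ be the union of the circuits in $U$. Call a sender *frozen for $U$* if every maximum matching of $U$ covers it. We use three standard facts [10].

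1. $D=D(U)$ is the set of receivers whose removal lowers ${\rm def}(U)$, and ${\rm def}(U)=|D|-|\partial D|$. Also $D(U\setminus W)=D(D\setminus W)$.
2. The frozen set grows with $U$. Adding a receiver raises ${\rm def}$ exactly when all its neighbors are frozen.
3. A sender lies in $\partial D$ exactly when duplicating it enlarges the maximum matching. Such a sender is frozen.

When all receivers are active, $\hat D$ is the set of unfrozen senders, so $|\partial\hat D|\le|\hat D|\le N-|\partial D|$. Hence
$$\min(|\partial D|,|\partial\hat D|)\le N/2.\tag{A1}$$

Let $\xi_j\in[0,b]$ be an adapted sequence with conditional means $\mu_j$, and let $0<\eta\le1$. Each of the inequalities
$$\sum\xi_j\le(1+\eta)\sum\mu_j+\frac{2b\tau}\eta,\qquad \sum\mu_j\le(1+\eta)\sum\xi_j+\frac{2b\tau}\eta\tag{A2}$$
fails with probability at most $e^{-\tau}$. This follows from the exponential supermartingales with parameter $\pm b^{-1}\log(1+\eta)$. Unless stated otherwise, $\eta=\varepsilon$ and $\tau=\lambda^2$.

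Draw $d$ stubs without replacement from $P>d$ stubs, a fraction $X$ of which is marked. Then
$$X^d-\frac d{P-d}\le\Pr(\text{all are marked})\le X^d.\tag{A3}$$
For the lower bound, each successive conditional probability is at least $X-(1-X)d/(P-d)$. Now use convexity and $dX^{d-1}(1-X)\le1$.

Finally, put $q_m(y)=\mathbb E({\rm Bin}(m,y)-1)_+=my-1+(1-y)^m$. Then
$$H(x)=\max_y\Big[Lxy-\sum_vq_{d_v}(y)\Big],\qquad q_m(y)\le\min\Big\{my,\ \tbinom m2y^2,\ (1+my)\Pr({\rm Bin}(m,y)\ge2)\Big\}.\tag{A4}$$
The last bound follows by conditioning on the position of the second success. The function $H$ is continuous, convex and nondecreasing, and $H(0)=0$.

## Appendix B: Upper bound on the number of driver nodes

Write $T_U(x)=\sum_{u\in U}x^{d_u}$. By Eq. (A1), the upper bound in Theorem 1 follows from the next statement and its mirror image.

**Proposition.** *Fix $U_0$. With probability at least $1-e^{-2\lambda}$, if $|\partial D(U_0)|\le N/2$ then*
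$${\rm def}(U_0)\le\lambda^{15}+\max\{(1+14\varepsilon)T_{U_0}(x)-H(x):\ H(x)\le3N/5\}.$$

Given $U$, call a link $uv$ *backed* if $v$ is frozen for $U\setminus\{u\}$; here $u$ need not be active. We first make $D$ insensitive to small perturbations. We then show that a large $D$ requires many backed links, and that many backed links require a large $\partial D$.

### 1. Stabilization

Put $r=\lambda^{12}$. Call $U$ *stable* if $|D(U\setminus W)|\ge(1-\varepsilon)|D(U)|$ whenever $|W|\le r$. The next lemma is in the spirit of the pinning used in Ref. [8], but its error is relative to $|D|$.

**Lemma 1.** *Fix $G$ and delete the receivers of $U_0$ in random order. With probability at least $1-e^{-\lambda^2}$ we meet a stable set $U$ with ${\rm def}(U)\ge{\rm def}(U_0)-\lambda^{15}$.*

*Proof.* Call a deletion *effective* if it lowers ${\rm def}$. Each effective deletion is uniform in the current $D$, and other deletions leave $D$ unchanged.

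Start a stage at an unstable set $U$ with witness $W$, and put $Z=D(U)\setminus D(U\setminus W)$. Then $|Z|>\varepsilon|D(U)|$ and ${\rm def}(U\setminus Z)\ge{\rm def}(U)-r$. Thus $Z$ has rank at most $r$ in the dual matroid on $U$. Effective deletions are independent in that matroid, so at most $r$ of them lie in $Z$.

End the stage when $|D|\le(1-\varepsilon/2)|D(U)|$. Until then, each effective deletion lies in $Z$ with probability at least $\varepsilon/2$. By Eq. (A2) with $\eta=1$ and $\tau=r/2$, the stage has at most $8r\lambda$ effective deletions, except with probability $e^{-r/2}$. A set with empty $D$ is stable, so there are at most $2\lambda\log N+1\le\lambda^2/8$ stages. ∎

### 2. The receivers

**Lemma 2.** *Fix $U$, an integer $s\in[r,N]$, and $x$ with $T_U(x)\le(1-10\varepsilon)s$. For any grouping of the outgoing stubs into senders, the following hold together with probability at most $2Ne^{-\lambda^2}$:*

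*(i) at most $xL$ links are backed;*

*(ii) $|D(U\setminus W)|\ge(1-\varepsilon)s$ whenever $|W|\le r/2$.*

*Proof.* Let $J=\lceil\lambda^5N/s\rceil$ and $m=Js/N\in[\lambda^5,\lambda^5+1]$. For an ordering $u_1,\dots,u_N$ of all receivers, put $W_j=\{u_1,\dots,u_j\}$ and let $\xi_j$ indicate that $u_j\in D(U\setminus W_{j-1})$. Call the ordering a *witness* if
$$\sum_{j\le J}\xi_j\ge(1-3\varepsilon)m,\qquad T_{U\cap W_J}(x)\le(1-8\varepsilon)m,\tag{B1}$$
and, for every $j$, at most a fraction $x$ of the links at $W_j$ is backed.

Fix $G$ satisfying (i) and (ii), and take a random ordering. As long as at most $r/2$ deletions have been effective, $\xi_j$ has conditional mean at least $(1-\varepsilon)s/N$. Each step adds at most $T_U(x)/(N-J)$ in conditional mean to the second quantity in Eq. (B1). By Eq. (A2), with probability at least $1/2$ all $N$ cyclic shifts of the ordering satisfy Eq. (B1).

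By (i), the numbers (backed links at $u$) $-\,xd_u$ have nonpositive sum. Starting just after a maximal partial sum makes every partial sum nonpositive; this is the cycle lemma [11]. So a random ordering is a witness with probability at least $1/(2N)$.

Now fix the ordering and let $G$ be random. Reveal the links outside $W_J$, and then those of $u_J,u_{J-1},\dots,u_1$. Just before $u_j$ is revealed, the unused outgoing stubs are those paired with $W_j$. Let $X_j$ be the fraction of them at senders frozen for $U\setminus W_j$. By Fact 2, the conditional mean of $\xi_j$ is at most $X_j^{d_{u_j}}$ if $u_j\in U$, and zero otherwise. For a witness $X_j\le x$, because those stubs belong to backed links. Then Eq. (B1) violates Eq. (A2). A fixed ordering is therefore a witness with probability at most $e^{-\lambda^2}$. Comparing the two estimates proves the lemma. ∎

### 3. The hubs

**Lemma 3.** *With probability at least $1-e^{-\lambda^2}$, every set $S$ of $s\ge\lambda$ receivers with $|\partial S|\le s$ has a threshold $\ell\in\{0,\dots,L\}$ with two properties. At most $\varepsilon s$ senders outside $\partial S$ have degree above $\ell$, and at most $\lambda^3s$ links join $S$ to senders of degree at most $\ell$.*

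*Proof.* If at most $\varepsilon s$ senders of positive degree lie outside $\partial S$, take $\ell=0$. Otherwise let $V'$ consist of $\lfloor\varepsilon s\rfloor+1$ senders of largest degree outside $\partial S$. Let $\ell$ be their least degree, and put $V=\{v\in\partial S:d_v\le\ell\}$. Then $V'$ has at least $\varepsilon$ times as many stubs as $V$.

Fix disjoint sets $V,V'$ with this property, and fix $S$. Given that $j$ links join $S$ to $V\cup V'$, all of them avoid $V'$ with probability at most $(1+\varepsilon)^{-j}$. There are at most $(N+1)^{3s}$ triples $(S,V,V')$. A union bound with $j>\lambda^3s$ finishes the proof. ∎

### 4. An inequality for matroids

The cavity method assumes that the messages entering a node are independent. The following lemma replaces that assumption.

**Lemma 4.** *Let $I$ be a uniform $m$-subset of a matroid on $P\ge m\geq1$ elements with nullity function $n$. Put $b(I)=\#\{i\in I:n(I\setminus\{i\})\ge1\}$. For all $y\in[0,1]$,*
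$$\Big(y-\frac1{P-m+1}\Big)\mathbb E\,b(I)\le q_m(y)+\Pr(n(I)\ge2).$$

*Proof.* If the rank is below $m-1$, then $n(I)\ge2$ always, and the claim follows from $my\le q_m(y)+1$.

Otherwise, pick $m-1$ elements successively, each uniformly outside the closure of its predecessors. For $0\le j\le m-2$, let $j+\phi_j$ be the size of the closure of the first $j$ elements. Put $f_j=\phi_j/(P-j)$ and $\pi=\prod_j(1-f_j)$. The probability of this sequence under uniform sampling without replacement is $\pi$ times its probability under our rule. Hence a uniform $(m-1)$-tuple is independent with probability $p=\mathbb E\pi$, and $\mathbb E\,b(I)=m(1-p)$.

Consider an $m$-tuple of nullity at most 1. Either its first $m-1$ elements are independent, or it arises uniquely from an independent $(m-1)$-tuple by inserting, after some position $j\le m-2$, one of the $\phi_j$ further elements of the closure. Therefore
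$$\Pr(n(I)\le1)=\mathbb E\Big[\pi\Big(1+\frac{\sum_j\phi_j}{P-m+1}\Big)\Big]\le\mathbb E\Big[\pi\Big(1+\sum_jf_j\Big)\Big]+\frac{m(1-p)}{P-m+1},$$
where we used $\pi\sum_jf_j\le1-\pi$.

The $m$ factors of $\pi\,(1+\sum_jf_j-my)$ have sum $m(1-y)$. By the inequality of arithmetic and geometric means their product is at most $(1-y)^m$; this is trivial if the last factor is negative. So $\mathbb E[\pi(1+\sum_jf_j)]\le(1-y)^m+myp$, and rearranging gives the claim. ∎

### 5. The senders

**Lemma 5.** *Fix $U$. With probability at least $1-e^{-\lambda^2/2}$ the following holds. If $U$ is stable and $s=|D(U)|>0$, then the least $x$ with $T_U(x)\ge(1-10\varepsilon)s$ satisfies $H(x)\le|\partial D(U)|+3\varepsilon s$.*

*Proof.* Write $D=D(U)$. Stability forces $s>r$. Fix $s$, $\sigma\le s$ and $\ell$ such that $H(x)>\sigma+3\varepsilon s$. Then $x>0$, so $T_U(x)=(1-10\varepsilon)s$. Let $\mathcal B$ be the event that $U$ is stable, $|D|=s$, $|\partial D|=\sigma$, and $\ell$ is a threshold for $D$ as in Lemma 3. By that lemma and a union bound, it suffices to prove $\Pr(\mathcal B)=O(Ne^{-\lambda^2})$.

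*Weights.* Choose $x'<x$ with $H(x')=\sigma+3\varepsilon s$, and let $y>0$ attain the maximum in Eq. (1) for $x'$. Then $R'(y)\ge L(1-x')$, so
$$\sum_v\Pr({\rm Bin}(d_v,y)\ge2)=R(y)-yR'(y)\le H(x')\le2s.$$
Let $V=\{v:1\le d_v\le\ell\}$. For $v\in V$ put $y_v=\min(y,\lambda/d_v)$ and $q_v=q_{d_v}(y_v)\le\lambda$. By Eq. (A4), $Q=\sum_{v\in V}q_v=O(\lambda s)$.

*Splitting.* To *split* a sender is to replace it by one sender of degree one, a *leaf*, for each of its stubs. A receiver attached to a leaf can always be matched to it. Thus splitting $v$ has the same effect on $D$, and on which unsplit senders are frozen, as deactivating the neighbors of $v$. A link at a leaf is never backed.

Let $J=\lceil\lambda^8N/s\rceil$ and $\delta=J/N$. Draw senders $v_1,\dots,v_J$ independently and uniformly. At step $j$, split $v_j$ if it lies in $V$ and has not been drawn before. Let $G_j$ be the resulting graph. Let $b_v(j)$ count the original links of $v$ that are backed in $G_j$; it is nonincreasing in $j$. At a step that splits $v=v_j$, put
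$$Y_j=y_vb_v(j-1),\qquad Z_j=q_v+\mathbf 1\{v\in\partial D(U)\text{ in }G_{j-1}\}.$$
At other steps put $Y_j=Z_j=0$. Below we use Eq. (A2) with $\eta=\lambda^{-3}$.

*Estimate for a fixed graph.* Fix $G\in\mathcal B$ and put $\sigma_0=|\partial D\cap V|$. The conditional mean of $Y_j$ is $N^{-1}\sum_Vy_vb_v(j-1)$, and that of $Z_j$ is at most $(Q+\sigma_0)/N$. So, except with probability $2e^{-\lambda^2}$,
$$\delta\sum_Vy_vb_v(J)\le(1+\eta)\sum Y_j+O(\lambda^6),\qquad\sum Z_j\le(1+\eta)\delta(Q+\sigma_0)+O(\lambda^6).\tag{B2}$$
The expected number of links from $D$ to split senders is at most $\delta\lambda^3s\le2\lambda^{11}$. By Markov's inequality and stability, with probability at least $1/2$ both Eq. (B2) and condition (ii) of Lemma 2 for $G_J$ hold.

Suppose also that $G_J$ violates (i), so that at most $L(1-x')$ links are not backed. For $v\in V$ and $b_v=b_v(J)$,
$$y_vb_v-q_v=1-(1-y_v)^{d_v}-y_v(d_v-b_v)\ge1-(1-y)^{d_v}-e^{-\lambda}-y(d_v-b_v).$$
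At most $\sigma-\sigma_0+\varepsilon s$ senders have degree above $\ell$. Summing over $V$ gives
$$\sum_Vy_vb_v-Q\ge H(x')-(\sigma-\sigma_0+\varepsilon s)-1\ge\sigma_0+\varepsilon s.\tag{B3}$$

*Estimate for fixed senders.* Now fix $v_1,\dots,v_J$, let $G$ be random, and reveal $G_J,G_{J-1},\dots,G_0$. Here leaves are labeled only by the incoming stubs attached to them. Let $P_j$ be the number of leaves created in the first $j$ steps. Given $G_j$, the sender split at step $j$ is recovered by merging a uniform set $I$ of $d_{v_j}$ leaves.

Let $n(I)$ be the decrease in the maximum matching of $U$ in $G_j$ when $I$ is deleted. This is the nullity function of the dual of the transversal matroid on the senders, restricted to the leaves. Allowing $i$ members of $I$ to be used restores $\min(i,n(I))$ matched links. By Fact 3, the merged sender lies in $\partial D(U)$ exactly when $n(I)\ge2$.

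The link through a leaf $i\in I$, with receiver $u$, is backed exactly when $n(I\setminus\{i\})\ge1$. Indeed, an active $u$ can be matched to $i$, so $n(I\setminus\{i\})$ is the decrease in the maximum matching of $U\setminus\{u\}$ when $I$ is deleted. The same holds trivially for inactive $u$.

At splitting steps put $Y_j'=(y_{v_j}-1/(P_{j-1}+1))_+\,b_{v_j}(j-1)$, and otherwise $Y_j'=0$. Lemma 4 gives $\mathbb E[Y_j'\mid G_j]\le\mathbb E[Z_j\mid G_j]$. Moreover
$$Y_j-Y_j'\le\min\Big(\lambda,\frac{P_j-P_{j-1}}{P_{j-1}+1}\Big)\le2\lambda\log\frac{P_j+1}{P_{j-1}+1},$$
and these bounds sum to at most $\lambda^2$. Two applications of Eq. (A2) show that, except with probability $2e^{-\lambda^2}$,
$$\sum Y_j\le(1+\eta)^2\sum Z_j+O(\lambda^6).\tag{B4}$$

*Comparison.* Equations (B2)–(B4) cannot all hold, since they imply
$$\lambda^7\le\delta\varepsilon s=O\big(\eta\delta(Q+\sigma_0)+\lambda^6\big)=O(\lambda^6).$$
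So, given $\mathcal B$, with probability at least $1/2$ either Eq. (B4) fails or $G_J$ satisfies both (i) and (ii). Lemma 2 applies to $G_J$ for each fixed choice of the $v_j$. Hence $\Pr(\mathcal B)/2\le(2N+2)e^{-\lambda^2}$. ∎

### 6. Proof of the Proposition

The order in Lemma 1 is independent of $G$, so Lemma 5 applies to each of the at most $N+1$ sets met. Take the stable set $U$ given by Lemma 1. If $D(U)$ is empty we are done. Otherwise $H(x)\le N/2+3\varepsilon N\le3N/5$, and
$${\rm def}(U)=s-|\partial D(U)|\le(1+3\varepsilon)s-H(x)\le(1+14\varepsilon)T_{U_0}(x)-H(x).\qquad∎$$

## Appendix C: Lower bound on the number of driver nodes

We apply the interpolation method [12,13] to an exponential moment. Fix the maximizing $x$ in Eq. (2). A receiver of degree zero adds one to both $N_D$ and $T(x)$, so we set these aside. We also discard the at most $\lambda^8$ receivers of degree above $L/\lambda^8$. For the remaining set $U$, put
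$$a=(1-2\varepsilon)T_U(x)-2\lambda,\qquad b=(1-2\varepsilon)T_U'(x),\qquad z=(1-\varepsilon)a-H(x).$$
It suffices to show that ${\rm def}(U)\ge z-\lambda^9$ with probability at least $1-e^{-2\lambda}$. We may assume $z\ge\lambda^9$, so that $a\ge\max(H(x),\lambda^9)$. Put $\theta=\lambda^3/a$, and define $\kappa$ and $y$ by the identity in $X$
$$\kappa(1-\theta yX)=1-\theta\,[a+b(X-x)]/L.$$
Since $bx\ge a$, we have $\kappa\ge1$ and $y=b/(\kappa L)\le1-2\varepsilon$.

### 1. Interpolation

Take $L$ independent slots. A *real* slot contains a copy of each $u\in U$ with probability $(1-2\varepsilon)/L$, these alternatives being exclusive, and is otherwise empty. A *pin* slot contains a receiver of degree one with probability $y$, and is otherwise empty. If the total degree ${\rm vol}$ is at most $L$, attach these receivers to uniformly random distinct outgoing stubs. With $i$ pin slots and $L-i$ real slots, let
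$$\Phi_i=\kappa^i\,\mathbb E[(1-\theta)^{\rm def};\ {\rm vol}\le L].$$
Let $B_i$ be the same quantity for $i$ pin slots alone.

Condition on the graph formed by $L-1$ slots, and suppose its volume is at most $(1-\varepsilon)L$. Let $X$ be the frozen fraction of the unused stubs. A final pin slot multiplies the expectation of $(1-\theta)^{\rm def}$ by $1-\theta yX$. By Eq. (A3) and the convexity of $T_U$, a final real slot multiplies it by at most
$$1-\theta\,[(1-2\varepsilon)T_U(X)-2\lambda]/L\le\kappa(1-\theta yX).$$

The volume exceeds $(1-\varepsilon)L$ with probability at most $e^{-\lambda^5}$, by Eq. (A2) with $\tau=\lambda^5$. On that event, bound ${\rm def}$ below by the deficiency of the pins alone. The conditional mean of the resulting weight decreases with the number of pins, while the probability of the event increases with it. Chebyshev's association inequality gives
$$\Phi_i\le\Phi_{i+1}+e^{-\lambda^5}B_i.\tag{C1}$$

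### 2. The system of pins

For $p\in[0,1]$ put $w_1=p\kappa y$, $w_0=1-p+p\kappa(1-y)$ and $w=w_0+(1-\theta)w_1$. Then $w=1-\theta p[a+b(1-x)]/L\in(0,1]$. Put $y'=(1-\theta)w_1/w$. A sender with $j$ pins contributes $(j-1)_+$ to the deficiency. Hence
$$\sum_i\Pr({\rm Bin}(L,p)=i)\,B_i=\prod_v\frac{w^{d_v}-\theta w_0^{d_v}}{1-\theta}=w^L\prod_v\Big[1+\frac\theta{1-\theta}\big(1-(1-y')^{d_v}\big)\Big].$$
At most $L$ factors differ from 1. By the inequality of arithmetic and geometric means, and by $R(y')\le H(x)+Ly'(1-x)$, this is at most
$$\Big[w+\frac{w\theta R(y')}{(1-\theta)L}\Big]^L\le\exp\Big(-\theta pa+\frac{\theta H(x)}{1-\theta}\Big).$$
Taking $p=i/L$ gives $B_i\le(L+1)e^{2\lambda^3}$. Taking $p=1$ bounds $\Phi_L=B_L$. With Eq. (C1) we obtain $\Phi_0\le2\exp(-\theta a+\theta H(x)/(1-\theta))$. For $L$ real slots, Markov's inequality now gives
$$\Pr({\rm def}\le z,\ {\rm vol}\le L)\le2\exp\Big(-\theta a+\frac{\theta(H(x)+z)}{1-\theta}\Big)\le2e^{-\lambda^2/2}.$$

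### 3. Return to the prescribed degrees

List $U$ as $u_1,u_2,\dots$ by increasing degree. By Eq. (A2), with probability at least $1/2$ we have ${\rm vol}\le L$ and, for every $j$, at most $j+2\lambda^3$ slots contain one of $u_1,\dots,u_j$.

For such slot contents, drop the $2\lambda^3$ copies of lowest index. The $i$th remaining copy has index at least $i$, so we can delete links to reduce its degree to $d_{u_i}$. The result is distributed as $G$ restricted to an initial segment of $U$, and its deficiency has fallen by at most $2\lambda^3$. Thus $\Pr({\rm def}(U)\le z-2\lambda^3)\le4e^{-\lambda^2/2}$. This completes the proof of Theorem 1. ∎

## Appendix D: Conditions for full controllability

Take $\lambda=\lceil\log^2N\rceil$. Part (b) of Theorem 2 is immediate from Eq. (2). Under the assumptions of part (a), Eq. (2) gives $N_D\le\lambda^{15}+2$ with probability at least $1-e^{-\lambda}$. If $N_D>0$, then by Eq. (A1) one of the two sides has a circuit of size at most $N/2+1$. By symmetry we consider receivers.

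### 1. Circuits of size at most $N/\lambda^{35}$

We measure the frozen set with test receivers, an idea used at the linear scale in Ref. [8]. Fix a power of two $s\le N/\lambda^{35}$ and put $x=\max(x_1,\lambda^{17}s/N)<1$. As all degrees are at least 2,
$$T(x)\le T(x_1)+\lambda^{34}s^2/N=o(N).$$
Let $\ell$ be the least integer with $x^\ell\le1/2$. At least $N/2$ receivers have degree at least $\ell$, since otherwise $T(x)\ge N/4$.

Put $B=\lambda^{16}$ and $K=\lceil B/x^\ell\rceil\le5B/x\le5N/(\lambda s)$. For $z\le x$ we have $Kz^\ell\le B+1$. For $z\ge x$, the convexity of $H$ gives $Kz^\ell\le5BH(z)/H(x)=o(H(z))$.

Choose a random set $Z_1$ of $K$ receivers of degree at least $\ell$, and then a random set $Z_2$ of $\lfloor N/(8s)\rfloor$ other receivers. Let $U$ be the rest. A given set of fewer than $2s$ receivers lies in $U$ with probability at least $1/2$. Hence
$$\Pr(\text{some circuit has size in }[s,2s))\le2\Pr(|D(U)|\ge s).\tag{D1}$$

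Form $G^+$ by keeping only the first $\ell$ links of each receiver in $Z_1$, and then deactivating $Z_2$ in random order. After the first operation the deficiency is at most $N_D+K$, which is at most $2K$ except with probability $e^{-\lambda}$. While $|D|>N/2$, each deactivation lowers it with probability at least $1/3$. Since $|Z_2|\ge\lambda K/41$, Eq. (A2) shows that $|\partial D|\le|D|\le N/2$ in $G^+$, except with probability $O(e^{-\lambda})$.

Give the discarded stubs to an inactive receiver and apply the Proposition. The active receivers have generating function at most $T(z)+Kz^\ell$. By Eq. (3) and the bounds on $Kz^\ell$, the event
$$\mathcal E=\{{\rm def}(G^+)\le B+16\lambda^{15}\}$$
has probability $1-O(e^{-\lambda})$.

Fix $Z_1$, $Z_2$ and $u\in U$, and reveal the links of $U\setminus\{u\}$. Let $X$ be the frozen fraction of the unused outgoing stubs, of which there are at least $K\ell$. Put $x_+=x^{1-1/\log N}$.

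If $X\le x_+$, then $u\in D(U)$ with probability at most $x_+^{d_u}$.

If $X>x_+$, count the receivers of $Z_1$ whose $\ell$ retained links all lead to frozen senders. By Fact 2 this count is at most ${\rm def}(G^+)$. By Eq. (A3) its mean is at least $2^{1/\log N}B-2$. The indicators are increasing functions of disjoint parts of a sample without replacement, so they are negatively associated [14] and obey the Chernoff bound. Since $B/\log N\gg\lambda^{15}$, the event $\mathcal E$ has conditional probability at most $e^{-\lambda}$.

Since $x_+^d\le e^2(x^d+N^{-2})$, summing over $u$ gives $\mathbb E[|D(U)|;\mathcal E]=O(T(x)+1/N)$. The probability in Eq. (D1) is therefore
$$O\Big(\frac{T(x_1)+1/N}s+\frac{\lambda^{34}s}N+e^{-\lambda}\Big).$$
By Eq. (3), $T(x_1)\le(\log N)^{40}$, so the sum over powers of two $s\ge(\log N)^{41}/2$ is $o(1)$. If $T(x_1)\to0$, so is the sum over all powers of two.

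### 2. Larger circuits

Choose random sets $Z$ of $K=\lambda^{70}$ receivers and $Z'$ of $K$ senders. Divide each chosen vertex of degree $d$ into two, of degrees $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Both are at least $d/3$. The result is a configuration model with $N+K$ vertices on each side, and $H$ and $\hat H$ have not decreased.

W.h.p. $Z$ avoids the $\lceil\sqrt N\rceil$ receivers of lowest degree. Then $x^{d_u}\le T(x)/\sqrt N$ for all $u\in Z$ and all $x$. So $T$ grows by at most $2K(T/\sqrt N)^{1/3}=o(1)(T+1)$, and likewise for $\hat T$. By Theorem 1 and Eq. (3), the new deficiency is w.h.p. at most $\lambda^{15}+2$.

Suppose that $G$ has a circuit $S$ with $N/\lambda^{35}<|S|\le N/2+1$. The new deficiency is then at least $|Z\cap S|-|Z'\cap\partial S|$. Given $G$, this is a difference of independent hypergeometric variables, with nonnegative mean and variance at least $\lambda^{35}/3$. By the central limit theorem it exceeds $\lambda^{16}$ with probability at least $1/2-o(1)$. So such a circuit exists with probability $o(1)$, which proves Theorem 2. ∎

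### 3. Finite second moments

Let $W=\sum_v\binom{d_v}2$, let $\Delta$ be the largest out-degree, and let $n_2$ count the receivers of degree 2. Convergence of the second moments gives $\Delta^2=o(W)$. By Eq. (A4), $H(x)\ge L^2x^2/(4W)$, while $T(x)\le n_2x^2+Nx^3$. Condition (5) says that $4Wn_2/L^2$ has a limit below 1. This proves Eq. (3) near $x=0$. Uniform convergence and $t<h$ prove it in the remaining range, which is bounded away from 1 because $h(1)=1$.

It remains to exclude violating sets of size at most $(\log N)^{41}$. Keep at most three links per receiver, and take a circuit inside such a set. Let it have $s$ receivers, $j$ of which have three links. Each of its $s-1$ neighbors is hit at least twice, so there are at most $W^{s-1}(s\Delta)^{j+2}/(s-1)!$ choices for the stubs it occupies. Each choice has probability $\binom L{2s+j}^{-1}\le2(2s)!(3s)^j/L^{2s+j}$. Summing over sets of $s$ receivers, the expected number of such circuits is at most
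$$2s^3\frac{\Delta^2}W\Big[\frac{4W(n_2+3s^2\Delta N/L)}{L^2}\Big]^s.$$
The bracket is bounded away from 1, so the sum over $s$ is $o(1)$. The same argument applies to senders, and the Corollary follows. ∎

## Appendix E: Scale-free networks

### 1. The threshold

By Theorem 1, $n_D\to\max(t-h)$ in probability. The senders of degree at least $j$ own a limiting fraction $x_j\asymp j^{2-\gamma}$ of the links. Thus $h(x_j)\le\sum_{d\ge j}P(d)\asymp x_j^\beta$, while $t(x_j)\ge P(k)x_j^k$. Taking $j$ large proves Theorem 3(a).

If $k>\beta$, choose $p$ with $k/(k-1)<p<\min(2,\gamma-1)$. By Eq. (A4), $\sum_vq_{d_v}(y)\le\sum_v(d_vy)^p=O(Ny^p)$. Hence $H(x)=\Omega(Nx^{p'})$ with $p'=p/(p-1)<k$. Since $T(x)\le Nx^k$, we obtain $T(x_1)\to0$, and Eq. (3) holds near 0. In the remaining range it follows from $t<h$ as before. Theorem 2 now gives part (b).

### 2. The inequality $t<h$ for large minimum degree

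Suppose it fails along a sequence with $k\to\infty$ and $k>\beta$. Since $t-h$ vanishes at 0 and 1, it has a nonnegative maximum at an interior point $x$. Put $c=t'(1)$, $g=t'/c$ and $v=1-x$, and let $u$ be the maximizer defining $h(x)$. Then
$$u=g(1-v),\qquad v=g(1-u),\qquad t(x)-h(x)=t(1-u)+t(1-v)+cuv-1.$$
By symmetry we may assume $u\le v$.

Let $d$ have law $P$, and let $K\sim{\rm Bin}(d,u)$. Then $h(x)=\Pr(K\ge2)$, and
$$m:=\mathbb E[K;K\ge2]=cux=\mu\,t(x),\qquad \mu=\frac{\mathbb E[dx^d]}{\mathbb E[x^d]}\ge k.\tag{E1}$$
In particular $h(x)\le t(x)=m/\mu$. Summation by parts and $\sum_{j>d}P(j)\le dP(d)/(\gamma-1)$ give
$$m-h(x)=\mathbb E\,q_d(u)\le q_k(u)+\frac{\mathbb E[du(1-(1-u)^d)]}{\gamma-1}=q_k(u)+\frac{m+cu^2v}{\gamma-1}.$$
Therefore
$$m/\beta\le h(x)+q_k(u)+cu^2v.\tag{E2}$$

Put $\kappa=k/\beta>1$, $z=ku$ and $w=kv\ge z$. From $v\le(1-u)^{k-1}$ we get $x/v\ge(k-1)u$, so $cu^2v\le m/(k-1)$. By Eq. (A4), $q_k(u)\le(1+z)h(x)$. Thus Eq. (E2) gives $\kappa\le4+z$.

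Also $u\le(1-u)^{k-1}$ gives $z=O(\log k)$, whence $\gamma-2\sim\kappa/k$. Since $dP(d)/c\le(\gamma-2)/k$ for all $d\geq k$,
$$z=kg(x)\le2\kappa x^{k-1}/w.\tag{E3}$$
Hence $z^2\le2(4+z)$, so $z\le4$ and $\kappa\le8$. Then $c\sim\beta k\asymp k^2$. Pass to a subsequence on which $\kappa$, $z$ and $w$ converge, allowing $w\to\infty$.

Suppose first that $w\to\infty$. Equation (E2) gives $m(1/k-1/\mu)=O(z^2)$. Since $m/k\asymp zx$, Eq. (E3) gives $x(1-k/\mu)=O(x^{k-1}/w)$. Consecutive terms of $P(d)x^d$ have ratio at least $\rho=(1-\gamma/k)x$. Comparison with a geometric law gives $\mu-k\ge\rho/(1-\rho)\ge kx/(2w)$, and so $1-k/\mu\ge x/(3w)$. Thus $x^{k-3}$ is bounded away from zero. This contradicts $x=1-w/k$ and $w\to\infty$.

Suppose instead that $w$ has a finite limit, and use the same letters for the limits. Let $E_n(w)=\int_1^\infty s^{-n}e^{-ws}ds$. Riemann sums give $z=\kappa E_1(w)$ and $t(x)\to E_2(w)$; the value $w=0$ is excluded because $z$ is bounded. Moreover $m/\beta\to z$, $q_k(u)\to z-1+e^{-z}$ and $cu^2v\to0$. So Eq. (E2) yields
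$$E_2(w)\ge1-e^{-z}\ge1-e^{-E_1(w)}.$$
This is impossible. The function $E_1+\log(1-E_2)$ vanishes at infinity. Its derivative $E_1/(1-E_2)-e^{-w}/w$ is negative, because $wE_1=e^{-w}-E_2<e^{-w}(1-E_2)$. The function is therefore positive, which means $E_2<1-e^{-E_1}$. This proves part (c). ∎

## Appendix F: Networks with two degrees

For the example of Eq. (4), the limiting law is concentrated on $k$. At any interior critical point of $t-h$, Eq. (E1) gives $kt(x)=\mathbb E[K;K\ge2]<kh(x)$. So $t<h$ on $(0,1)$, and only small $x$ matter.

The hubs own a fraction $x_0\sim N^{a+b-1}/k$ of the links. We have $H(x_0)\le N^a$, $T(x_0)\sim Nx_0^k\sim k^{-k}N^\zeta$ and $T(x)\le Nx^k$. Applying the first or the second bound on $q_m$ in Eq. (A4) to the hubs, and the second to all other senders, gives
$$H(x)=\Omega\big(N(x-x_0)_+^2\big),\qquad H(x)=\Omega\big(x^2\min(N,N^a/x_0^2)\big).$$
For each fixed $\eta>0$, the first estimate gives $H\ge2T$ for $x$ between $(1+\eta)x_0$ and a small constant. If $\zeta>a$, Theorem 1 then yields $N_D\sim Nx_0^k$. If $\zeta<a$, the second estimate gives $T=o(H)$ on $(0,2x_0]$ and $T(x_1)\to0$. Theorem 2 then yields $N_D=0$ w.h.p. ∎
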